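\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{{:}#1{:}}

\title{Lower bounds for control variates in anharmonic atom chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
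Roussel and Stoltz reduce the variance of the heat flux in a thermostatted chain of $N$ atoms with a control variate computed for the harmonic chain. We determine what it takes to do better. Consider a Fermi--Pasta--Ulam potential with quartic coefficient $\eta$ and cubic coefficient proportional to $\eta$, at arbitrary bath temperatures, and let first $\eta\to0$ and then $N\to\infty$. Their estimator then has variance asymptotic to $\Lambda N\eta^2$, with an explicit $\Lambda>0$. We prove that in this regime no control variate with $o(N^3)$ few-body terms, with range $o(N)$, or with $o(N)$ linear collective variables improves even the constant $\Lambda$, whereas $O(N^3)$ monomials suffice to reach a variance $O_N(\eta^4)$. We also prove a nonperturbative bound. At equal temperatures, for any confining anharmonic polynomial potential, a fixed finite dimensional family of local control variates reduces the variance by a factor which remains bounded as $N\to\infty$.
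\end{abstract}

\section{Introduction}

Steady state averages in molecular dynamics are computed as time averages of an observable $R$ along a diffusion process. If $\cL$ is the generator of the process, then $R+\cL\Phi$ has the same average as $R$ for any reasonable function $\Phi$, and its variance vanishes when $\Phi$ solves a Poisson equation~\cite{AC,Hen}. Roussel and Stoltz~\cite{RS} used this principle out of equilibrium, where the invariant measure is unknown. They write $\cL=\cL_0+\eta\widetilde\cL$, solve the Poisson equation for $\cL_0$, and show under uniform ergodicity assumptions that the resulting variance is of order $\eta^2$.

One of their applications is the heat flux through a chain of $N$ atoms. For the harmonic chain the solution $\Phi_0$ is a sum of $O(N)$ nearest neighbor products, so that the control variate costs no more than the forces. In their simulations the gain is large for weak anharmonicity, but it can disappear for long and strongly anharmonic chains. They conclude by suggesting collective variables, greedy methods, tensor formats and neural networks as ways to approximate Poisson equations in high dimension. For the chain, this raises a precise question: how complicated must a control variate be in order to improve on $\Phi_0$?

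Later work has produced further constructions~\cite{PSV,PSSV}. The recent review~\cite[Section 4.3.1]{Review} still refers to~\cite{RS} for quantitative statements on this method, and we know of no lower bound for it in the chain. Minimax bounds such as~\cite{BCLY} concern the number of samples rather than the complexity of $\Phi$. On the physical side, the first order correction to the steady state of a pinned chain was computed in~\cite{LS}, and the phonon collisions of the Fermi--Pasta--Ulam (FPU) chain were analyzed at the level of the Boltzmann equation in~\cite{Per,LuSp}.

We give two answers. Theorem~\ref{th:main} concerns FPU chains with quartic coefficient $\eta$ and cubic coefficient proportional to $\eta$. It holds in the regime of~\cite{RS}, where $\eta$ is small depending on $N$, and at arbitrary temperatures. For large $N$, it shows that $\Phi_0$ is asymptotically optimal, constant included, among all control variates with $o(N^3)$ few-body terms, range $o(N)$, or $o(N)$ linear collective variables. These orders are sharp. Theorem~\ref{th:local} concerns a fixed anharmonic polynomial potential at equal temperatures. It bounds the gain of any finite dimensional local family uniformly in the length.

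Section~\ref{s:setting} describes the model and two measures of complexity. Weakly anharmonic chains are treated in Section~\ref{s:weak}, and chains with fixed anharmonicity in Section~\ref{s:fixed}. The appendices contain the estimates on the harmonic chain and on the limit $\eta\to0$.

\section{General setting}\label{s:setting}

We recall the dynamics in Section~\ref{ss:dyn} and the formula for the variance in Section~\ref{ss:var}. The classes of control variates are defined in Section~\ref{ss:size}.

\subsection{Full dynamics}\label{ss:dyn}

The chain has free ends and unit masses. We list its momenta and interparticle distances as
\[
x=(p_1,r_1,p_2,\dots,r_{N-1},p_N)\in\R^n,\qquad n=2N-1 .
\]
The energy is $H=\sum_kU_k(x_k)$, where $U_k(y)=y^2/2$ for odd $k$ and $U_k=v$ for even $k$. The thermostats have friction $\gamma>0$ and temperatures $T_1=T_{\rm L}>0$ and $T_n=T_{\rm R}>0$. The letter $\alpha$ always denotes an index in $\{1,n\}$. Writing $U_k'=U_k'(x_k)$ and $U_0'=U_{n+1}'=0$, the generator is
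\[
\cL=\sum_{k=1}^n(U_{k+1}'-U_{k-1}')\partial_k+\gamma\sum_\alpha\big(T_\alpha\partial_\alpha^2-x_\alpha\partial_\alpha\big).
\]

\begin{assumption}\label{as:v}
The potential $v$ is a polynomial of even degree at least $2$, with positive leading coefficient.
\end{assumption}

Under this assumption $\cL$ is hypoelliptic and there is a unique invariant probability measure $\mu$. For all small $\theta>0$, the function $\e^{\theta H}$ is $\mu$-integrable and the semigroup converges exponentially in the norm $\sup\e^{-\theta H}|\varphi|$; see~\cite{Car} and~\cite[Section 4.1.2]{RS}. Let $\cS$ be the space of smooth functions which, together with all their derivatives, grow at most polynomially.

The heat flux is the common average of the observables
\[
j_i=-\frac{p_i+p_{i+1}}2v'(r_i),\qquad
\widetilde R=\frac1{N-1}\sum_{i=1}^{N-1}j_i,\qquad
R=\frac\gamma2\big(T_{\rm L}-T_{\rm R}+p_N^2-p_1^2\big).
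\]
By the local energy balance, $j_i-\widetilde R=\cL\Psi$ for a polynomial $\Psi$ independent of $p_1$ and $p_N$. Similarly $R-\widetilde R=\cL\Psi$ for a polynomial with $\partial_\alpha\Psi=\pm x_\alpha/2$.

\subsection{Asymptotic variance}\label{ss:var}

For $\varphi\in\cS$ and the stationary process, set
\[
\sigma^2(\varphi)=\lim_{t\to\infty}\frac1t\operatorname{Var}\int_0^t\varphi(x(s))\dd s .
\]
Then $\sigma$ is a seminorm. The solution $u$ of $-\cL u=\varphi-\mu(\varphi)$ is smooth and square integrable. It\^o's formula gives the bracket of the martingale $u(x(t))-\int_0^t\cL u$, and hence
\begin{equation}\label{eq:var}
\sigma^2(\varphi+\cL\Phi)=\cE(u-\Phi)\quad(\Phi\in\cS),\qquad
\cE(u):=2\gamma\sum_\alpha T_\alpha\|\partial_\alpha u\|_{L^2(\mu)}^2 .
\end{equation}
Only the two derivatives $\partial_\alpha\Phi$ matter. We refer to $\Phi$ itself as the control variate.

\subsection{Size and rank of a control variate}\label{ss:size}

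The \emph{size} of $\Phi\in\cS$ is the number of triples $(k_1,k_2,k_3)$ such that $\partial_{k_1}\partial_{k_2}\partial_{k_3}\partial_\alpha\Phi\not\equiv0$ for some $\alpha$. Its \emph{rank} is the least dimension of a subspace $E\subset\R^n$ such that both functions $\partial_\alpha\Phi$ are polynomials of degree at most two on every translate of $E^\perp$. Neither quantity changes when a cubic polynomial, or one of the functions $\Psi$ above, is added to $\Phi$. In the following examples the functions involved are arbitrary elements of $\cS$.
\begin{itemize}
\item A sum of $M$ functions, each of at most $\ell$ coordinates, has size at most $M\ell^3$.
\item A sum of functions of $\ell$ consecutive coordinates (range $\ell$) has size at most $2\ell^3$.
\item A sum of any number of functions of three coordinates has size $O(N^2)$.
\item A function of $r$ linear collective variables has rank at most $r$. This includes neural networks of any depth whose first layer has width $r$.
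\end{itemize}

\section{Weakly anharmonic chains}\label{s:weak}

We recall the harmonic control variate in Section~\ref{ss:harm} and state the main result in Section~\ref{ss:opt}. In Section~\ref{ss:red} we deduce it from two estimates proved in the appendices.

\subsection{Simplified dynamics and control variate}\label{ss:harm}

Fix $b\in\R$, put $\bar T=(T_{\rm L}+T_{\rm R})/2$, and consider for $\eta\ge0$ the FPU potential
\begin{equation}\label{eq:fpu}
v(r)=\frac{r^2}2+\eta w(r),\qquad w'(r)=r^3-3\bar Tr+b(r^2-\bar T).
\end{equation}
The terms containing $\bar T$ make $w'$ orthogonal to affine functions for the centered Gaussian law of variance $\bar T$. This is the harmonic fitting of~\cite{RS}, to first order in $\eta$. We index $\cL,\mu,\sigma,\cE$ by $\eta$, and write $\cL_\eta=\cL_0+\eta\widetilde\cL$.

With the convention
\begin{equation}\label{eq:ghost}
x_0=\gamma x_1,\qquad x_{n+1}=-\gamma x_n,
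\end{equation}
the drift of $\cL_0$ is $(Ax)_k=x_{k+1}-x_{k-1}$. The matrix $A$ is Hurwitz~\cite[Appendix B.4]{RS}. The control variate of~\cite{RS} is
\[
\Phi_0=-\kappa\Big[\sum_{k=1}^{n-1}x_kx_{k+1}+\frac\gamma2(x_1^2-x_n^2)\Big],\qquad\kappa=\frac{\gamma}{2(1+\gamma^2)} .
\]
A direct computation gives
\begin{equation}\label{eq:f}
R+\cL_\eta\Phi_0=J+\eta f,\qquad J=\kappa(T_{\rm L}-T_{\rm R}),\qquad
f=\kappa\sum_{k\ \rm even}w'(x_k)(x_{k+2}-x_{k-2}).
\end{equation}
The measure $\mu_0$ is the centered Gaussian with covariance
\begin{equation}\label{eq:Sigma}
\Sigma=\bar T\,\mathrm{Id}-J\sum_{k=1}^{n-1}(e_ke_{k+1}^\top+e_{k+1}e_k^\top)+\gamma J(e_1e_1^\top-e_ne_n^\top),
\end{equation}
as one checks from $A\Sigma+\Sigma A^\top=-2\gamma\sum_\alpha T_\alpha e_\alpha e_\alpha^\top$; compare~\cite{RLL,Nak}. We will use that $\Sigma$ is tridiagonal and that its norm is bounded in $N$.

\subsection{Optimality of the harmonic control variate}\label{ss:opt}

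For $\vt\in\T^4$, where $\T=\R/2\pi\Z$, define
\[
\Omega=\sum_{i=1}^4\sin\vt_i,\qquad\Gamma=\sum_{i=1}^4\sin2\vt_i,\qquad K=\sum_{i=1}^4\vt_i-\pi\in(-\pi,\pi]\pmod{2\pi}.
\]
The set $\cM=\{\Omega=K=0\}$ is a smooth surface (Lemma~\ref{lem:geom}), which describes the four-phonon Umklapp collisions. We equip it with the measure $\nu=\delta(\Omega)\delta(K)\dd\vt$ and set
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{3\kappa^2}{8\pi^2}\int_\cM\Gamma^2\prod_{i=1}^4\tau(\vt_i)\dd\nu,\qquad\tau(\theta)=\bar T-2J\cos\theta .
\end{equation}
This constant is positive, since $\tau\ge\min(T_{\rm L},T_{\rm R})$ and $\Gamma\not\equiv0$ on $\cM$ by~\eqref{eq:param} below.

\begin{theorem}\label{th:main}
Fix $\gamma,T_{\rm L},T_{\rm R}>0$ and $b\in\R$, and let $v$ be given by~\eqref{eq:fpu}. For any $\eps>0$ there exist $c>0$ and $N_0$, and for each $N\ge N_0$ constants $\eta_N,C_N>0$, such that the following holds for $0<\eta\le\eta_N$.
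\begin{enumerate}
\item[(i)] The harmonic control variate satisfies $\sigma_\eta^2(R+\cL_\eta\Phi_0)\le(1+\eps)\Lambda N\eta^2$.
\item[(ii)] Every $\Phi\in\cS$ of size at most $cN^3$, or of rank at most $cN$, satisfies
\[
\sigma_\eta^2(R+\cL_\eta\Phi)\ge(1-\eps)\Lambda N\eta^2 .
\]
\item[(iii)] There is a quartic polynomial $\Phi$ with $O(N^3)$ monomials such that $\sigma_\eta^2(R+\cL_\eta\Phi)\le C_N\eta^4$.
\end{enumerate}
\end{theorem}

The function $\Phi$ in (ii) may depend on $\eta$ and $N$ in any way. Since $\Phi_0$ has size and rank zero, the bound in (i) is sharp as well.

The exponent $3$ has the following heuristic explanation. Four phonons leave a collision. When the first of them reaches a thermostat, an exact control variate has to know where the other three are. Their positions depend on the place of the collision and on a point of $\cM$, hence on three parameters. The variance is therefore spread over about $N^3$ triples of sites.

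\subsection{Reduction to the harmonic chain}\label{ss:red}

The first ingredient replaces the uniformity in $\eta$ which is assumed in~\cite{RS}. It is proved in Appendix~\ref{ap:eta}.

\begin{lemma}\label{lem:eta}
Fix $N$ and let $\eta\downarrow0$. For any polynomial $\varphi$ one has $\sigma_\eta(\varphi)=O(1)$ and $\mu_\eta(\varphi)\to\mu_0(\varphi)$. For any ball $B$ and $\delta>0$, one has $\mu_\eta\ge(1-\delta)\mu_0$ on $B$ when $\eta$ is small enough.
\end{lemma}

We use Wick products with respect to $\mu_0$; see~\cite{Jan}. For a homogeneous polynomial $P$ one has $\e^{t\cL_0}\wick{P(x)}=\wick{P(\e^{tA}x)}$. Thus $\cL_0$ preserves each Wiener chaos and is invertible on those of positive degree. By~\eqref{eq:Sigma}, $w'(x_k)=\wick{x_k^3}+b\,\wick{x_k^2}$ for even $k$, so that $\mu_0(f)=0$. There is therefore a quartic polynomial $\Phi_1$ with $-\cL_0\Phi_1=f$.

Let $F$ be the symmetric $4$-linear form such that
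\[
F(x,x,x,x)=\kappa\sum_{k\ \rm even}x_k^3(x_{k+2}-x_{k-2}).
\]
The component of $f$ in the fourth chaos is $f_4=\wick{F(x,x,x,x)}$. Define the constant symmetric $3$-tensors $V^\alpha=\frac16\nabla^3\partial_\alpha\Phi_1$. We write $|G|$ for the Euclidean norm of a tensor, and $|G|_\Sigma^2=\langle G,\Sigma^{\otimes3}G\rangle$. Applying~\eqref{eq:var} to the fourth chaos component of $\Phi_1$ gives
\begin{equation}\label{eq:f4V}
\sigma_0^2(f_4)=12\gamma\sum_\alpha T_\alpha|V^\alpha|_\Sigma^2 .
\end{equation}
The second ingredient, proved in Appendix~\ref{ap:harm}, says that $V^\alpha$ is far from sparse and far from low rank.

\begin{prop}\label{prop:V}
As $N\to\infty$, one has $\sigma_0^2(f_4)=\Lambda N+o(N)$ and $\sigma_0(f-f_4)=O(1)$. Moreover, for any $\eps'>0$ there is $C_{\eps'}$ such that, for all large $N$, one can write $V^\alpha=V'+V''$ with the following properties:
\begin{enumerate}
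\item[(a)] $|V''|^2\le\eps'N$;
\item[(b)] $\sum_{\mathbf k\in S}|V'_{\mathbf k}|^2\le C_{\eps'}|S|^{1/3}$ for every set $S$ of triples;
\item[(c)] as an $n\times n^2$ matrix, $V'$ has squared operator norm at most $C_{\eps'}$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By~\eqref{eq:f}, any $\Phi\in\cS$ satisfies
\[
R+\cL_\eta\Phi=J+\cL_\eta(\Phi-\Phi_0-\eta\Phi_1)+\eta^2\widetilde\cL\Phi_1 .
\]
Lemma~\ref{lem:eta} and~\eqref{eq:var} then give, with a constant independent of $\Phi$,
\begin{equation}\label{eq:key}
\big|\sigma_\eta(R+\cL_\eta\Phi)-\cE_\eta(\Phi-\Phi_0-\eta\Phi_1)^{1/2}\big|\le C_N\eta^2 .
\end{equation}
For $\Phi=\Phi_0$ this shows that $\eta^{-2}\sigma_\eta^2(R+\cL_\eta\Phi_0)\to\cE_0(\Phi_1)=\sigma_0^2(f)$, and (i) follows from Proposition~\ref{prop:V}. For (iii), take $\Phi_0+\eta\Phi_1$ and delete the monomials which contain neither $x_1$ nor $x_n$.

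We turn to (ii). Let $\cW_S$ be the space of $3$-tensors supported on a set $S$, and $\cW_E$ the orthogonal complement of $(E^\perp)^{\otimes3}$. Fix $c\le1$ and $N$. If $\Phi$ is as in (ii), then both tensor fields $\nabla^3\partial_\alpha\Phi$ take values in some $\cW_S$ with $|S|\le cN^3$, or in some $\cW_E$ with $\dim E\le cN$. These subspaces form a compact family.

Choose $\eta_j\to0$ and admissible $\Phi^j$ which realize
\[
m:=\liminf_{\eta\to0}\ \inf_\Phi\ \eta^{-2}\sigma_\eta^2(R+\cL_\eta\Phi)<\infty,
\]
and put $g_j^\alpha=\partial_\alpha(\Phi^j-\Phi_0)/\eta_j$. By~\eqref{eq:key} and the last part of Lemma~\ref{lem:eta}, a subsequence of $g_j^\alpha$ converges weakly in $L^2_{\rm loc}$. Its limit $g^\alpha$ satisfies
\[
m\ge2\gamma\sum_\alpha T_\alpha\|g^\alpha-\partial_\alpha\Phi_1\|_{L^2(\mu_0)}^2 .
\]
By compactness, the distributions $\nabla^3g^\alpha$ take values in a subspace $\cW$ of the above family.

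The third chaos component of $g^\alpha$ is $\sum_{\mathbf k}G_{\mathbf k}\,\wick{x_{k_1}x_{k_2}x_{k_3}}$, where $G$ is the pairing of $\frac16\nabla^3g^\alpha$ with the density of $\mu_0$. Hence $G\in\cW$. Let $\Pi$ be the Euclidean projection onto $\Sigma^{\otimes3}\cW$. Since
\[
\langle\Sigma^{\otimes3}G,V^\alpha\rangle\le\|\Sigma\|^{3/2}\,|G|_\Sigma\,|\Pi V^\alpha|,
\]
we obtain
\[
\|g^\alpha-\partial_\alpha\Phi_1\|_{L^2(\mu_0)}^2\ge6|G-V^\alpha|_\Sigma^2\ge6|V^\alpha|_\Sigma^2-6\|\Sigma\|^3|\Pi V^\alpha|^2 .
\]

If $\cW=\cW_S$, the tensors in $\Sigma^{\otimes3}\cW$ are supported on a set of at most $27|S|$ triples, because $\Sigma$ is tridiagonal. We then use (a) and (b). If $\cW=\cW_E$, then $\Sigma^{\otimes3}\cW=\cW_{\Sigma E}$. By symmetry of $V^\alpha$,
\[
|\Pi V^\alpha|^2\le3\,|(\Pi_{\Sigma E}\otimes\mathrm{Id}\otimes\mathrm{Id})V^\alpha|^2,
\]
where $\Pi_{\Sigma E}$ projects onto $\Sigma E$, and we use (a) and (c). In both cases $|\Pi V^\alpha|^2\le6(\eps'+C_{\eps'}c^{1/3})N$. With~\eqref{eq:f4V} this gives
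\[
m\ge\Lambda N-o(N)-C(\eps'+C_{\eps'}c^{1/3})N,
\]
where $C$ depends only on $\gamma$ and the temperatures. We conclude by choosing $\eps'$, $c$, $N_0$ and $\eta_N$, in this order.
\end{proof}

\section{Chains with fixed anharmonicity}\label{s:fixed}

We now keep the potential fixed and let the length grow. The variance of $\widetilde R$ is expected to tend to zero, at a rate which is not rigorously known. The following bound is relative and does not require this rate.

\begin{theorem}\label{th:local}
Let $T_{\rm L}=T_{\rm R}=T$, and let $v$ satisfy Assumption~\ref{as:v} with degree at least $4$. Fix $\ell$ and a finite dimensional space $\cG\subset\cS$ of functions of $x_1,\dots,x_\ell$. There exist $c>0$ and $N_0$ such that, for all $N\ge N_0$ and all $\Phi\in\cS$ with $\partial_1\Phi\in\cG$,
\[
\sigma^2(\widetilde R+\cL\Phi)\ge c\,\sigma^2(\widetilde R).
\]
\end{theorem}

This covers all polynomial control variates of bounded degree and range. With $\cG=\operatorname{span}(1,x_1,x_2)$ it covers the anharmonic potentials and the control variates of~\cite{RS}, however their two fitting parameters are tuned with $N$. The conclusion fails for the harmonic chain, by~\eqref{eq:f}.

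The proof is by contradiction. In Section~\ref{ss:limit} we show that an unbounded gain produces an exact local solution on the half-line. In Section~\ref{ss:rigid} we show that no such solution exists.

\subsection{Limit of long chains}\label{ss:limit}

Here $\mu$ is the marginal of a product measure which does not depend on $N$. Scalar products and adjoints refer to this measure. Let $-\cL u_N=j_{N-1}$. The derivatives $\partial_\alpha u_N$ are also those of the Poisson solution for $\widetilde R$. Reflecting the chain changes the sign of $\widetilde R$, so these two derivatives have the same norm. By~\eqref{eq:var},
\[
\sigma^2(\widetilde R)=4\gamma T\|\partial_1u_N\|^2,\qquad
\sigma^2(\widetilde R+\cL\Phi)\ge2\gamma T\operatorname{dist}(\partial_1u_N,\cG)^2 .
\]
Suppose that the theorem fails. Since $\cG$ is finite dimensional, along some sequence $N\to\infty$ the functions $\hat u_N=u_N/\|\partial_1u_N\|$ satisfy $\partial_1\hat u_N\to g_1$ in $L^2$, where $g_1\in\cG$ has norm one.

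The function $g_1$ is not constant. Indeed $p_1=\cL^*\varphi$ for $\varphi=\frac12(\sum_ir_i-\gamma^{-1}\sum_ip_i)$, so that
\[
T\langle\partial_1u_N,1\rangle=\langle u_N,p_1\rangle=-\langle j_{N-1},\varphi\rangle=0 .
\]

Put $a_k=U_k''(x_k)$ and $\partial_0=-\gamma\partial_1$. For $k<n$ one has
\begin{equation}\label{eq:comm}
\partial_k\cL=\cL\partial_k+a_k(\partial_{k-1}-\partial_{k+1}).
\end{equation}
Hence $\cL\partial_k\hat u_N=a_k(\partial_{k+1}-\partial_{k-1})\hat u_N$ for $k\le n-3$. This also holds weakly against $\cS$, with all derivatives moved onto the test function. Using the generator of the half-infinite chain, define $g_0=-\gamma g_1$, and then $g_2,g_3,\dots$ by
\begin{equation}\label{eq:rec}
\cL g_k=a_k(g_{k+1}-g_{k-1}),\qquad k\ge1 .
\end{equation}
Each $g_k$ depends on finitely many variables and is smooth where no $a_i$ vanishes.

To handle the zeros of $v''$, set $Q_0=Q_1=1$ and $Q_{k+1}=a_kQ_{k-1}Q_k^2$. These are polynomials in the distances, and $\cL$ is of first order in these variables. By induction $Q_kg_k\in\cS$, and for every $\varphi\in\cS$ depending on finitely many variables,
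\[
\langle\partial_k\hat u_N,Q_k\varphi\rangle\longrightarrow\langle g_k,Q_k\varphi\rangle .
\]
The induction step is the identity
\[
\langle\partial_{k+1}\hat u_N,Q_{k+1}\varphi\rangle=\langle\partial_{k-1}\hat u_N,Q_{k+1}\varphi\rangle+\langle\partial_k\hat u_N,\cL^*(Q_{k-1}Q_k^2\varphi)\rangle,
\]
whose last test function is a multiple of $Q_k$. Testing $\partial_l\partial_k\hat u_N=\partial_k\partial_l\hat u_N$ against $Q_k^2Q_l^2\varphi$ and passing to the limit gives
\begin{equation}\label{eq:closed}
\partial_lg_k=\partial_kg_l\qquad(k,l\ge1)
\end{equation}
wherever no $a_i$ vanishes.

\subsection{Absence of local solutions}\label{ss:rigid}

The following computation adapts to the half-line the first integrability condition of the symmetry approach to lattice equations~\cite{Yam}. We work on a product of open intervals on which no $a_i$ vanishes and $g_1$ is not constant. Let $d\ge0$ be maximal such that $\partial_{1+d}g_1\not\equiv0$ there. By~\eqref{eq:rec}, $g_k$ depends only on the $x_i$ with $i\le k+d$. By~\eqref{eq:closed}, it then depends only on those with $|i-k|\le d$. For $l>k$, differentiating~\eqref{eq:rec} and using~\eqref{eq:comm} gives
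\begin{equation}\label{eq:hess}
\cL\partial_lg_k+a_l(\partial_{l-1}-\partial_{l+1})g_k=a_k\partial_l(g_{k+1}-g_{k-1}).
\end{equation}
Taking $l=k+d+1$ shows that $\partial_{k+d}g_k/(a_k\cdots a_{k+d})$ does not depend on $k$. As it involves only variables within distance $d$ of $k$, it is a constant $c_0\ne0$.

If $d=0$, then $g_1$ is affine in $x_1$ with slope $c_0$. Equation~\eqref{eq:rec} gives $\partial_1g_2=-2\gamma c_0$, whereas $\partial_2g_1=0$. This contradicts~\eqref{eq:closed}.

If $d\ge1$, put $h_k=\partial_{k+d-1}g_k/(a_k\cdots a_{k+d-1})$. For $k\ge2$ and $l=k+d$, equation~\eqref{eq:hess} becomes
\[
h_{k+1}-h_k=c_0\sum_{i=k}^{k+d}\frac{\cL a_i}{a_i}.
\]
Here $\cL a_i/a_i$ equals $(v'''/v'')(x_i)\,(x_{i+1}-x_{i-1})$ for even $i$, and vanishes for odd $i$. Sum over $2\le k\le M$ with $M$ large, and differentiate with respect to $x_i$, where $i$ is odd and $d+3\le i\le M-d$. The left hand side $h_{M+1}-h_2$ does not depend on $x_i$, so
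\[
\frac{v'''}{v''}(x_{i-1})=\frac{v'''}{v''}(x_{i+1}).
\]
Thus $v'''/v''$ is constant on an interval. This is impossible for a polynomial of degree at least $4$, and Theorem~\ref{th:local} is proved.\qed

\paragraph{Limitations.}
The threshold $\eta_N$ in Theorem~\ref{th:main} is not quantified. The family simulated in~\cite{RS}, whose quartic coefficient is of second order in the cubic one, is covered by Theorem~\ref{th:local} but not by Theorem~\ref{th:main}. We do not know whether the constant in Theorem~\ref{th:local} can be chosen independently of $\cG$.

\appendix

\section{Proof of Proposition~\ref{prop:V}}\label{ap:harm}

We express both $\sigma_0^2(f_4)$ and $V^\alpha$ through a four-phonon amplitude, and show that this amplitude concentrates near $\cM$. In this appendix the constants do not depend on $N$, which is assumed large. We write $d_k=\min(k,2N-k)$.

\subsection{Response of the harmonic chain}

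We use the classical frequency representation of the harmonic chain; see for instance~\cite{CL}. With $\psi_\omega^\alpha=(\ii\omega-A)^{-1}e_\alpha$, the stationary process satisfies
\begin{equation}\label{eq:cov}
\mathbb E[x(t)x(0)^\top]=\frac\gamma\pi\sum_\alpha T_\alpha\int_\R\e^{\ii t\omega}\psi_\omega^\alpha(\psi_\omega^\alpha)^*\dd\omega .
\end{equation}
One has $\psi_\omega^1(k)=(-1)^{k+1}\psi_\omega^n(2N-k)$, and $\psi=\psi_\omega^n$ is determined by
\begin{equation}\label{eq:psi}
\psi(k+1)-\psi(k-1)=\ii\omega\psi(k)\ \ (1\le k\le n),\quad\psi(0)=\gamma\psi(1),\quad\psi(n+1)=1-\gamma\psi(n).
\end{equation}
Let $\cI=\{|\omega|<2\cos(1/n)\}$. We define an envelope $\lambda$ such that $|\psi_\omega^\alpha(k)|^2\le C\lambda(\omega)$ for $1\le k\le n$.

\paragraph{Frequencies in $\cI$.}
Write $\omega=2\sin\theta$ with $|\theta|<\pi/2-1/n$, and put
\[
z=\e^{\ii\theta},\qquad\rho=\frac{\gamma z-1}{1+\gamma/z},\qquad a=\frac1{(1+\gamma/z)(1-\rho^2z^{-4N})},\qquad\lambda(\omega)=|a|^2 .
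\]
Solving~\eqref{eq:psi} gives $\psi_\omega^\alpha(k)=\sum_{\vt\in\{\theta,\pi-\theta\}}c^\alpha(\vt)\e^{\ii k\vt}$, where
\begin{equation}\label{eq:c}
c^n(\theta)=az^{-2N},\quad c^n(\pi-\theta)=a\rho z^{-2N},\quad c^1(\theta)=-a\rho z^{-4N},\quad c^1(\pi-\theta)=-a .
\end{equation}
Since $1-|\rho|^2=4\gamma\cos\theta/|1+\gamma/z|^2$, we have $|c^\alpha|^2\le\lambda\le C/\cos^2\theta$. Moreover, for any interval $I$ of length $1/n$ in the range of $\theta$,
\begin{equation}\label{eq:cell}
\int_I\lambda(2\sin\theta)\cos\theta\dd\theta\le C/n .
\end{equation}
This is clear away from $\pm\pi/2$. Near these points, the phase $\phi$ of $\rho^2z^{-4N}$ has derivative $-4N+O(1)$, and
\[
\lambda\le C\big(\cos^2\theta+\operatorname{dist}(\phi,2\pi\Z)^2\big)^{-1}.
\]
As $\cos\theta$ varies by at most a factor $2$ on $I$, integration in $\phi$ gives~\eqref{eq:cell}.

\paragraph{Frequencies outside $\cI$.}
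By conjugation we may assume that $\omega>0$. Let $P_0=0$, $P_1=1$ and $P_{k+1}=\omega P_k-P_{k-1}$. Then~\eqref{eq:psi} gives
\[
|\psi_\omega^n(k)|=\frac{|P_k-\ii\gamma P_{k-1}|}{|P_{n+1}-\gamma^2P_{n-1}-2\ii\gamma P_n|}.
\]
If $\omega=2\cos\xi$ with $\xi\le1/n$, then $P_k=\sin k\xi/\sin\xi$, and we set $\zeta=0$. If $\omega=2\cosh\zeta$, then $P_k=\sinh k\zeta/\sinh\zeta$. In both cases $P_k$ is nonnegative and increasing for $0\le k\le n+1$. Considering real and imaginary parts, the denominator is at least $P_{n+1}/(1+\gamma/2)$. Therefore $|\psi_\omega^\alpha(k)|\le C\e^{-d_k\zeta}$, and
\begin{equation}\label{eq:out}
\int_{\R\setminus\cI}|\psi_\omega^\alpha(k)|^2\dd\omega\le Cn^{-2}+C\int_0^\infty\e^{-2d_k\zeta}\sinh\zeta\dd\zeta\le Cd_k^{-2}.
\end{equation}
We set $\lambda=\e^{-2\zeta}$ outside $\cI$.

By~\eqref{eq:cell} and the bound $\lambda^{1/2}\le C/\cos\theta$, we have $\int\lambda^{3/2}\le C\log n$. With Young's inequality, this gives
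\begin{equation}\label{eq:young}
\|\lambda\|_{L^1}\le C,\qquad\|\lambda*\lambda*\lambda\|_{L^\infty}\le\|\lambda\|_{L^{3/2}}^3\le C\log^2n .
\end{equation}

\paragraph{Terms of lower degree.}
Call \emph{boundary polynomial} a polynomial of bounded degree, with bounded coefficients, in the variables within a bounded distance of the ends. Such a polynomial has bounded asymptotic variance. To see this, note that $\psi=\psi_\omega^\alpha$ satisfies
\[
\gamma\big(|\psi(1)|^2+|\psi(n)|^2\big)=\operatorname{Re}\psi(\alpha),
\]
so that $\psi(1)$ and $\psi(n)$ are bounded. Using~\eqref{eq:psi} for bounded $\omega$ and $\|A\|\le2+\gamma$ for large $\omega$, we get $|\psi(k)|\le C/(1+|\omega|)$ near the ends. The corresponding correlations~\eqref{eq:cov} thus have Fourier transforms bounded in $L^1\cap L^\infty$. The same holds for their products, and Wick's formula gives the claim.

Now let $Q=\sum_{i=2}^{N-2}(p_i+p_{i+1})r_i^2+\frac23\sum_{i=2}^{N-1}p_i^3$. Up to a boundary polynomial, $\cL_0Q$ equals $\sum_ir_i^2(r_{i+1}-r_{i-1})$. The $r_i$ are uncorrelated under $\mu_0$, so $f-f_4-b\kappa\cL_0Q$ is a boundary polynomial. Since $\cE_0(Q)=0$, we obtain $\sigma_0(f-f_4)=O(1)$.

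\subsection{The resonant surface}

The distinction between normal collisions ($K=\pi$) and Umklapp collisions ($K=0$), and the fact that the former do not contribute, come from kinetic theory~\cite{Per,LuSp}. We need the following quantitative form. Put $D(K)=\sum_{j=1}^{N-1}\e^{2\ii jK}$. Then
\begin{equation}\label{eq:normal}
|\Gamma D(K)|\le C\min(N,|K|^{-1})\qquad\text{on }\{\Omega=0\}.
\end{equation}
Indeed, when $\sum\vt_i=0$ one has
\[
\Omega=4\prod_{i<j\le3}\sin\frac{\vt_i+\vt_j}2,\qquad\Gamma=4\prod_{i<j\le3}\sin(\vt_i+\vt_j),
\]
and so $|\Gamma|\le8|\Omega|$. By moving $\vt_4$, we deduce that $|\Gamma|\le C\operatorname{dist}(\sum\vt_i,2\pi\Z)$ on $\{\Omega=0\}$. It remains to use $|D|\le\min(N,|\sin K|^{-1})$.

Let $\cZ$ be the closed set of points of $\cM$ at which at least one of the following holds:
\begin{enumerate}
\item[(Z1)] some $\cos\vt_i$ vanishes, or two of these cosines are equal;
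\item[(Z2)] replacing $\vt_i$ by $\pi-\vt_i$, for some but not all indices, gives a point of $\cM$;
\item[(Z3)] the Gaussian curvature of $\cM$ in the coordinates $(\vt_1,\vt_2,\vt_3)$ vanishes.
\end{enumerate}

\begin{lemma}\label{lem:geom}
The four numbers $\cos\vt_i$ are never all equal on $\cM$. The set $\cM$ is a compact connected real analytic surface, and $\nu(\cZ)=0$.
\end{lemma}

\begin{proof}
If all $\vt_i$ equal $\pm\theta$ and $\Omega=0$, then either $\sin\theta=0$ or the signs are balanced. In both cases $K=\pi$. So $\nabla\Omega$ and $\nabla K$ are independent on $\cM$, which is thus an analytic surface.

Parametrize $\{K=0\}$, two to one, by
\[
\vt=\big(\phi_0+\phi_1,\ \phi_0-\phi_1,\ \tfrac\pi2-\phi_0+\phi_2,\ \tfrac\pi2-\phi_0-\phi_2\big),\qquad\phi\in\T^3 .
\]
With $X=\cos\phi_1$ and $Y=\cos\phi_2$,
\begin{equation}\label{eq:param}
\Omega=2(X\sin\phi_0+Y\cos\phi_0),\qquad\Gamma=4(X^2+Y^2-1)\sin2\phi_0 .
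\end{equation}
Over the connected set $\{(X,Y)\ne0\}$, the equation $\Omega=0$ defines two sheets
\[
(\cos\phi_0,\sin\phi_0)=\pm(X,-Y)/\sqrt{X^2+Y^2}.
\]
The closure of each sheet contains the circles lying over $X=Y=0$. Hence $\cM$ is connected.

By analyticity, it now suffices to show that each of the equations defining $\cZ$ fails somewhere on $\cM$. For (Z1), use the permutations of $(0,0,0,\pi)$. Condition (Z2) for a set $I$ of indices reads $2\sum_I\vt_i=|I|\pi$. It fails at $(0,0,0,\pi)$ when $|I|$ is odd. When $|I|=2$ we may assume $I=\{1,2\}$; the condition is then $4\phi_0=0$, while $\phi_0$ takes all values. Finally, near $\phi=(0,\pi/2,\pi/2)$ the surface is the graph
\[
\phi_2-\tfrac\pi2=-\phi_0\big(\phi_1-\tfrac\pi2\big)+\text{terms of order at least }3,
\]
which has nonzero curvature. This property is invariant under affine changes of coordinates, so (Z3) fails there.
\end{proof}

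\subsection{Localization of the amplitude}

Let $\Xi=\{\omega\in\R^4:\sum\omega_i=0\}$, with the permutation invariant measure $\mathrm d\omega=\mathrm d\omega_1\,\mathrm d\omega_2\,\mathrm d\omega_3$. For $\boldsymbol\alpha\in\{1,n\}^4$, define
\[
\cF_{\boldsymbol\alpha}(\omega)=F(\psi_{\omega_1}^{\alpha_1},\dots,\psi_{\omega_4}^{\alpha_4}),\qquad
\|\cF\|^2=\sum_{\boldsymbol\alpha}\prod_{i=1}^4T_{\alpha_i}\int_\Xi|\cF_{\boldsymbol\alpha}|^2\dd\omega .
\]
Wick's formula and~\eqref{eq:cov} give
\begin{equation}\label{eq:sigF}
\sigma_0^2(f_4)=4!\cdot2\pi\,(\gamma/\pi)^4\,\|\cF\|^2 .
\end{equation}

For $\omega\in\Xi\cap\cI^4$, we write $\sum_\vt$ for the sum over the $16$ points with $2\sin\vt_i=\omega_i$. Fix $\delta>0$ and $L\ge1$. Choose a smooth $\chi:\T^4\to[0,1]$ which vanishes within distance $\delta$ of $\cZ$ and equals $1$ beyond distance $2\delta$. Define
\begin{equation}\label{eq:Fprime}
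\cF'_{\boldsymbol\alpha}(\omega)=\frac{\ii\kappa}2\sum_\vt\chi\,\mathbf 1_{|K|\le L/N}\,\Gamma D(K)\prod_{i=1}^4c^{\alpha_i}(\vt_i)
\end{equation}
on $\Xi\cap\cI^4$, and $\cF'=0$ elsewhere. Let $\cZ_{3\delta}$ be the set of points of $\cM$ within distance $3\delta$ of $\cZ$.

\begin{lemma}\label{lem:loc}
There is a constant $C$, independent of $\delta$ and $L$, such that
\[
\limsup_{N\to\infty}N^{-1}\|\cF-\cF'\|^2\le C\big(L^{-1}+\nu(\cZ_{3\delta})\big).
\]
\end{lemma}

\begin{proof}
Consider first the set where some $\omega_i\notin\cI$. By~\eqref{eq:out} and~\eqref{eq:young}, the term of index $k$ in $F$ has norm at most $Cd_k^{-1}\log n$ there. Summing over $k$, this part of $\cF$ has norm $O(\log^2n)$.

On $\cI^4$ we insert the plane wave expansions. This gives~\eqref{eq:Fprime} without its two cutoffs, up to an error due to the difference between~\eqref{eq:ghost} and the boundary conditions in~\eqref{eq:psi}. The error is at most $C\sum_i\prod_{j\ne i}\lambda(\omega_j)^{1/2}$, so its norm is $O(1)$. By~\eqref{eq:normal}, it remains to bound
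\begin{equation}\label{eq:rest}
\int\big(1-\chi\mathbf 1_{|K|\le L/N}\big)\min(N,|K|^{-1})^2\dd m_N,
\end{equation}
where the measure $m_N$ on $\{\Omega=0\}$ is defined by
\[
\int h\dd m_N=\int_{\Xi\cap\cI^4}\sum_\vt h(\vt)\prod_{i=1}^4\lambda(\omega_i)\dd\omega .
\]
Its total mass is $O(\log^2n)$ by~\eqref{eq:young}.

Let $s\ge1/n$ be small. By Lemma~\ref{lem:geom}, the set $\{\Omega=0,\ |K|\le s\}$ lies within distance $Cs$ of $\cM$. It therefore meets at most $Cs^{-2}$ cubes of a grid of mesh comparable to $s$. On each such cube some $|\cos\vt_i|$ is bounded below, so that $\lambda(\omega_i)\le C$. Integrating over the other three frequencies with~\eqref{eq:cell}, the cube has mass at most $Cs^3$. Thus
\[
m_N(|K|\le s)\le Cs .
\]
If $s$ is also small compared with $\delta$, at most $Cs^{-2}\nu(\cZ_{3\delta})$ of these cubes meet $\{\chi\ne1\}$. Indeed each of them lies within distance $Cs$ of a disc of radius $s$ contained in $\cZ_{3\delta}$, and these discs have bounded overlap. Hence
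\[
m_N(|K|\le s,\ \chi\ne1)\le Cs\,\nu(\cZ_{3\delta}).
\]
Summing over dyadic values of $s$ bounds~\eqref{eq:rest} by $CN(L^{-1}+\nu(\cZ_{3\delta}))+C_\delta\log^2n$.
\end{proof}

From now on the constants may depend on $\delta$ and $L$. For large $N$, only points in a small fixed neighborhood of the compact set $\cM\cap\operatorname{supp}\chi$ contribute to~\eqref{eq:Fprime}. We use two facts about this neighborhood.

First, $|\rho|$ stays away from $1$ there, by (Z1). Expand $a$ in a geometric series. Any fixed product of factors $c^\alpha(\vt_i)$, $c^\alpha(\pi-\vt_i)$ and their conjugates then takes the form
\begin{equation}\label{eq:series}
\sum_{l\in\Z^4}h_l(\vt)\,\e^{2\ii Nl\cdot\vt},
\end{equation}
where the $h_l$ do not depend on $N$ and $\sum_l\|h_l\|_{C^r}<\infty$ for every $r$.

Second, a smooth compactly supported density on a surface in $\R^3$ with nonzero Gaussian curvature has Fourier transform $O(|\xi|^{-1})$~\cite[Chapter VIII, \S3]{Ste}. The proof, by stationary phase, is uniform under small smooth deformations of the surface. Let $\nu_s=\delta(\Omega)\delta(K-s)\dd\vt$. Eliminating $\vt_4$ and using (Z3), we get for some $r$, all small $|s|$ and all $m\in\Z^4$,
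\begin{equation}\label{eq:decay}
\Big|\int\chi h\,\e^{\ii m\cdot\vt}\dd\nu_s\Big|\le\frac{C\|h\|_{C^r}}{1+\max_{i\le3}|m_i-m_4|}.
\end{equation}
In the variables $\vt$, the measure $\mathrm d\omega$ on $\Xi$ becomes $8\prod_i|\cos\vt_i|\dd\nu_s\dd s$.

\subsection{Computation of the constant}

Expand $\|\cF'\|^2$ as a double sum over $\vt$ and $\tilde\vt$. By (Z2) and compactness, for large $N$ only $\tilde\vt=\vt$ and $\tilde\vt=(\pi-\vt_i)_i$ contribute. They carry the factors $|D(K)|^2$ and $D(K)^2$ respectively. Set $K=u/N$. Uniformly for $|u|\le L$,
\[
\frac{|D|^2}{N^2}\to\frac{\sin^2u}{u^2},\qquad\frac{D^2}{N^2}\to\e^{2\ii u}\frac{\sin^2u}{u^2}.
\]
By~\eqref{eq:c}, the sums $\sum_\alpha T_\alpha c^\alpha(\vt_i)\overline{c^\alpha(\tilde\vt_i)}$ depend on $N$ only through $\e^{4\ii N\vt_i}$. Their product is therefore a series~\eqref{eq:series} with $l\in2\Z^4$. By~\eqref{eq:decay}, only the multiples of $(2,2,2,2)$ survive in the limit, and they give factors $\e^{\ii qu}$ with $q\in4\Z$. Consequently
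\[
\lim_{N\to\infty}N^{-1}\|\cF'\|^2=\sum_{q\in2\Z}\beta_q\int_{-L}^L\frac{\sin^2u}{u^2}\e^{\ii qu}\dd u,
\]
where $(\beta_q)$ is summable and independent of $L$. As $L\to\infty$ the integral tends to $\pi(1-|q|/2)_+$, so the sum tends to $\pi\beta_0$.

The coefficient $\beta_0$ comes only from $\tilde\vt=\vt$ and $l=0$. The mean of $|a|^2$ over the phase of $z^{4N}$ is $[4\gamma\cos\theta\,(1+|\rho|^2)]^{-1}$. Moreover
\[
\frac{T_{\rm R}+|\rho|^2T_{\rm L}}{1+|\rho|^2}=\tau(\theta),\qquad\frac{T_{\rm L}+|\rho|^2T_{\rm R}}{1+|\rho|^2}=\tau(\pi-\theta).
\]
The mean of $\sum_\alpha T_\alpha|c^\alpha(\vt_i)|^2$ is thus $\tau(\vt_i)/(4\gamma|\cos\vt_i|)$, and
\[
\beta_0=\frac{\kappa^2}4\cdot\frac8{(4\gamma)^4}\int_\cM\chi^2\Gamma^2\prod_{i=1}^4\tau(\vt_i)\dd\nu .
\]
Let $L\to\infty$ and then $\delta\to0$. Lemmas~\ref{lem:geom} and~\ref{lem:loc}, together with~\eqref{eq:sigF}, give $\sigma_0^2(f_4)/N\to\Lambda$.

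\subsection{Spreading of the tensors $V^\alpha$}

The part of degree four of $\Phi_1$ is $\int_0^\infty F(\e^{tA}x,\dots,\e^{tA}x)\dd t$. Hence
\[
V^\alpha_{\mathbf k}=4\int_0^\infty F(\e^{tA}e_{k_1},\e^{tA}e_{k_2},\e^{tA}e_{k_3},\e^{tA}e_\alpha)\dd t .
\]
When both temperatures equal $1$, the left hand side of~\eqref{eq:cov} is $\e^{tA}$ for $t\ge0$. We insert this identity in the first three arguments and integrate the fourth in time. With $\alpha_4=\alpha$, this gives
\begin{equation}\label{eq:VF}
V^\alpha_{\mathbf k}=4\Big(\frac\gamma\pi\Big)^3\sum_{\alpha_1,\alpha_2,\alpha_3}\int_\Xi\cF_{\boldsymbol\alpha}(\omega)\prod_{i=1}^3\overline{\psi_{\omega_i}^{\alpha_i}(k_i)}\dd\omega .
\end{equation}
The same identity at $t=0$ shows that the $n$ functions $(\omega,\alpha)\mapsto\sqrt{\gamma/\pi}\,\psi_\omega^\alpha(k)$ are orthonormal. Up to a constant, \eqref{eq:VF} therefore applies a contraction to each of the first three variables of $\cF$.

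Define $V'$ by~\eqref{eq:VF} with $\cF'$ in place of $\cF$. By Lemma~\ref{lem:loc}, property (a) holds once $L$ is large and $\delta$ is small. We fix such values.

\paragraph{Proof of (b).}
Expand the three factors $\overline\psi$ in plane waves and use~\eqref{eq:series}. Then $V'_{\mathbf k}$ is a series of terms
\[
\pm\int_{|s|\le L/N}D(s)\int\chi h_l\,\e^{\ii m\cdot\vt}\dd\nu_s\dd s,\qquad m=(\pm k_1,\pm k_2,\pm k_3,0)+2Nl,
\]
with $\sum_l\|h_l\|_{C^r}\le C$. We have $|m_i-m_4|\ge d_{k_i}$ and $|D|\le N$. So~\eqref{eq:decay} yields
\[
|V'_{\mathbf k}|\le\frac{C}{\max(d_{k_1},d_{k_2},d_{k_3})}.
\]
At most $8j^3$ triples satisfy $\max_id_{k_i}\le j$. It follows that
\[
\sum_{\mathbf k\in S}|V'_{\mathbf k}|^2\le C\sum_{j=1}^{|S|}j^{-2/3}\le C|S|^{1/3}.
\]

\paragraph{Proof of (c).}
By (Z1), the set $\cM\cap\operatorname{supp}\chi$ is covered by finitely many charts of $\{\Omega=0\}$ which are boxes in the coordinates $(\omega_1,\omega_2,\omega_3)$, and on which
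\[
\frac{\partial K}{\partial\omega_1}=\frac1{2\cos\vt_1}-\frac1{2\cos\vt_4}
\]
is bounded away from zero. For fixed $(\omega_2,\omega_3)$, the function $\cF'$ is therefore supported on a set of values of $\omega_1$ of measure $O(1/N)$. The same holds with the indices $1$ and $2$ exchanged. Since $|\cF'|\le CN$,
\[
\sup_{\omega_2,\omega_3}\int|\cF'_{\boldsymbol\alpha}|\dd\omega_1\le C,\qquad\sup_{\omega_1}\iint|\cF'_{\boldsymbol\alpha}|\dd\omega_2\dd\omega_3\le C .
\]
By Schur's test, $\cF'$ is the kernel of an operator of norm $O(1)$. Composing with the contractions in~\eqref{eq:VF} gives (c).\qed

\section{Proof of Lemma~\ref{lem:eta}}\label{ap:eta}

Here $N$ is fixed, and the constants are uniform for small $\eta\ge0$.

\paragraph{Lyapunov function.}
We add to the energy a hierarchy of cross terms, as in hypocoercivity~\cite{Vil}. Put $y_k=x_k^2$ for odd $k$, $y_k=x_k^2+\eta x_k^4$ for even $k$, and $y_0=y_{n+1}=0$. Then $\frac12y_k-C\le x_kU_k'\le C(1+y_k)$. For $l=k\pm2$,
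\[
|x_kU_l'|\le C\big(y_k^{1/2}+y_k^{1/2}y_l^{1/2}+y_k^{1/4}y_l^{3/4}\big).
\]
Young's inequality gives, for any $\delta>0$ and $1\le k<n$,
\[
\cL_\eta(x_kx_{k+1})\ge\tfrac14y_{k+1}-\delta y_{k+2}-C_\delta(1+y_{k-1}+y_k).
\]
Starting from $G_n=0$, define $G_k=2G_{k+1}+M_kx_kx_{k+1}$. Taking $M_k$ large and $\delta=1/M_k$, we obtain by backward induction
\[
\cL_\eta G_k\ge\sum_{i>k}y_i-C(1+y_{k-1}+y_k).
\]
Recall that $\cL_\eta H=\gamma(T_{\rm L}+T_{\rm R}-y_1-y_n)$. For suitable large $M$ and $M'$, the function $\cK=MH-G_1+M'$ is thus comparable to $1+\sum_ky_k$ and satisfies $\cL_\eta\cK\le-c\cK+C$. Since $|\partial_\alpha\cK|^2\le C\cK$, for every integer $q\ge1$ we get
\begin{equation}\label{eq:lyap}
\cL_\eta\cK^q\le-c_q\cK^q+C_q,\qquad\text{and hence}\qquad\mu_\eta(\cK^q)\le C_q/c_q .
\end{equation}

\paragraph{Comparison of the transition kernels.}
Let $P_t^\eta$ be the transition kernel. Fix $t>0$, a ball $B$ and $\delta>0$. We claim that, for small $\eta$,
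\begin{equation}\label{eq:kernel}
P_t^\eta(x,\cdot)\ge(1-\delta)P_t^0(x,\cdot)\quad\text{on }B,\qquad x\in B .
\end{equation}
We condition on all but finitely many components of the noise; the same device is used in~\cite{Lu}. The harmonic solution at time $t$ is $\e^{tA}x+Z$. The Gaussian vector $Z$ is nondegenerate, because $e_1$ is cyclic for $A$. Write the driving Brownian motion as $W_s=\mathbb E[W_s\,|\,Z]+W_s^\perp$, where $W^\perp$ is independent of $Z$.

Given $W^\perp$, the anharmonic solution at time $t$ is a smooth function of the value $z$ of $Z$. By smooth dependence of ordinary differential equations on parameters, this function converges to $z\mapsto\e^{tA}x+z$ in $C^1$ on bounded sets as $\eta\to0$. The convergence is uniform for $x\in B$ and for $\sup_{s\le t}|W_s^\perp|$ bounded. For small $\eta$ the function is therefore a diffeomorphism from a large ball onto a set containing $B$. We restrict $W^\perp$ to a bounded set of probability at least $1-\delta/2$ and change variables. This proves~\eqref{eq:kernel}.

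\paragraph{Conclusion.}
Enlarge $B$ so that $\mu_\eta(B)\ge1-\delta$ for all small $\eta$, which is possible by~\eqref{eq:lyap}. Choose $t$ such that $P_t^0(x,\cdot)\ge(1-\delta)\mu_0$ on $B$ for all $x\in B$. By invariance and~\eqref{eq:kernel}, $\mu_\eta\ge(1-\delta)^3\mu_0$ on $B$ for small $\eta$. This proves the last assertion of the lemma. It also shows that $\mu_\eta\to\mu_0$ in total variation, and~\eqref{eq:lyap} then gives the convergence of all moments.

Finally we use Harris' theorem in the form of~\cite[Theorems 1.2 and 1.3]{HM}. Suppose that a Markov kernel satisfies $PV\le\gamma_0V+C_0$ with $V\ge0$ and $\gamma_0<1$. Suppose also that, on $\{V\le R_0\}$ with $R_0>2C_0/(1-\gamma_0)$, it is bounded below by $\alpha_0>0$ times a fixed probability measure. Then its iterates converge exponentially in the norm $\sup|\varphi|/(1+V)$, with constants depending only on $\gamma_0,C_0,R_0,\alpha_0$.

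By~\eqref{eq:lyap} and~\eqref{eq:kernel}, this applies to $P_1^\eta$ and $V=\cK^q$, uniformly for small $\eta$. If $|\varphi|\le C\cK^q$, the stationary autocovariance of $\varphi$ is then bounded by $C\e^{-ct}\mu_\eta(\cK^{2q})$. Hence $\sigma_\eta(\varphi)=O(1)$.\qed

\end{document}
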